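# Sample Complexity of Log-Growth Control for Coupled Vector Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations of an unknown multiplicative noise are needed to learn a gain that minimizes the top Lyapunov exponent of a linear closed loop. For scalar plants, Pan, Shen, Zhang, Chen and Guan identified a pole of the gradient as the main obstacle. They reached accuracy $\eta$ with $\tilde O(\eta^{-(2s+1)/(2s)})$ samples for $C^s$ densities, and conjectured the exponent $(2s+d)/(2s)$ in dimension $d$. We show that interaction between the states removes the obstacle. Let $d\ge2$, let the open-loop matrix be known and invertible, and let the gain range over a compact set on which the closed loop is primitive and proximal. If the cost grows quadratically away from its minimizers, then $\tilde O(1/\eta)$ samples suffice for every bounded, compactly supported density. In a smooth, strongly convex basin, projected policy gradient attains this rate, and an $\Omega(1/\eta)$ lower bound holds near every density with Lipschitz square root. We construct examples in every dimension $d\ge2$ whose closed loop is singular inside the noise support at the minimizing gain. One is an arbitrarily weak perturbation of a scalar plant that needs $\Omega(\eta^{-5/4})$ samples. The perturbation lowers the exponent to one, and we prove that the constant must diverge as it vanishes.

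**Key words.** log-growth control, multiplicative noise, Lyapunov exponent, sample complexity, U-statistics

## 1. Introduction

### 1.1. The problem and the core difficulty

We study the closed loop
$$X_t=M(B_t,K)X_{t-1},\qquad M(b,K):=A+\sum_{i=1}^p b^{(i)}K_{(i)},\tag{1.1}$$
with state $X_t\in\mathbb R^d$. The matrix $A$ is known, the gain $K=(K_{(1)},\dots,K_{(p)})$ is a tuple of $d\times d$ matrices, and the $B_t\in\mathbb R^p$ are i.i.d. with unknown density $\rho$. The cost is the top Lyapunov exponent
$$J(K):=\lim_{t\to\infty}t^{-1}\,\mathbb E\log\|M(B_t,K)\cdots M(B_1,K)\|.$$

**What the learner observes.** As in the density-unknown model of Pan et al. [15], the learner sees $B_1,\dots,B_n$. It must return a gain $\hat K$ in a given set $\mathcal N$ with $\mathbb E[J(\hat K)-J^*]\le\eta$, where $J^*:=\min_{\mathcal N}J$.

The main instance is the *actuator model*: the input $k_i^\top X$ acts in the direction $f_i$ with random gain $B^{(i)}$, so that $K_{(i)}=f_ik_i^\top$. If the $f_i$ are linearly independent, each transition with nonzero inputs reveals one sample.

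**The difficulty.** For $d=p=1$ and $A=1$, the cost is $\mathbb E\log|1+BK|$. The sample gradient $B/(1+BK)$ has infinite variance at the optimum, which is the *cusp obstruction* of [15]. In higher dimension the closed loop is singular on a whole hypersurface of noise values. Section 7.3 of [15] proposes to estimate the density along that surface, and predicts the complexity $\tilde O(\eta^{-(2s+d)/(2s)})$ for diagonal noise.

We show that the surface is harmless when the states interact. A change in one factor $M$ of a long product acts through $\log|Z^\top MX|$, where the direction $X$ is produced by the earlier factors and $Z$ by the later ones. A given sample lies on at most one side of $M$, and the randomness on the other side integrates the pole. The only singularity left is at $M(b,K)=0$. That set has codimension one for a scalar plant, but is empty or of codimension at least two for a coupled plant.

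### 1.2. State of the art and its limits

The scalar cost comes from the control capacity of Ranade and Sahai [17], and [15] is the closest work on learning it. Results for vector systems, on stabilizability [3] or on learning [6, 10], concern mean-square criteria, which depend on only two moments of the noise. Treating $J$ as a smooth black box with noisy values gives a sample exponent above one at every finite smoothness [16]. We know of no earlier $\tilde O(1/\eta)$ bound for minimizing the exponent of (1.1) over a nonparametric noise class.

Several of our tools are known.

- Derivative formulas in terms of forward and backward directions appear in Ruelle [18] and Wang [19].
- Contraction on projective space, and Hölder continuity of the exponent, are due to Le Page [14].
- Lemma 3.1 is a standard form of anti-concentration for multi-affine polynomials; see [1] for sharp versions.
- Our use of fractional moments follows Aizenman and Molchanov [2].
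- Section 4 uses Hoeffding's projection [12].

The new step is an almost Lipschitz bound on the influence of one sample, together with an estimator that inherits this bound.

### 1.3. Contributions

Call a gain *coupling* if it satisfies the algebraic conditions of Definition 2.2, which do not involve $\rho$. Let $d\ge2$, let $A$ be invertible, and let $\rho$ be bounded with compact support.

*(i) Upper bound.* On a compact set of coupling gains, quadratic growth of $J$ implies sample complexity $\tilde O(1/\eta)$ (Theorem 5.1). No density is estimated. Policy gradient attains the same rate in a smooth, strongly convex basin (Theorem 5.4).

*(ii) Single-input plants.* For controllable, non-resonant plants with at least two unstable modes, the coupling hypothesis can be dropped. The rate then holds over all state feedbacks, for each fixed density whose optimum is stabilizing, unique and of quadratic growth (Theorem 5.5).

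*(iii) Lower bounds and examples.* The exponent one is optimal (Theorem 6.1). Proposition 6.2 and Theorem 6.3 verify the hypotheses of (i) in two families. The second shows that the upper bound fails for $d=1$, and that its constant must diverge as the plant decouples.

**Table 1.** Samples needed for accuracy $\eta$ at a non-degenerate optimum.

| Plant | Density | Samples | Reference |
|---|---|---|---|
| scalar | known, $C^2$ | $\tilde O(1/\eta)$ | [15, Thm. 5.1] |
| scalar | unknown, $C^s$ | $\tilde O(\eta^{-(2s+1)/(2s)})$ | [15, Thm. 5.2] |
| vector, diagonal noise | unknown, $C^s$ | $\tilde O(\eta^{-(2s+d)/(2s)})$ | conjectured in [15] |
| vector, coupling gains | unknown, bounded | $\tilde O(1/\eta)$ | Theorem 5.1 |
| vector, coupling gains | unknown, even if $C^\infty$ | $\Omega(1/\eta)$ | Section 6 |

### 1.4. Paper organization and notation

Section 2 states the assumptions. Section 3 proves the influence bound, Section 4 analyzes the estimator, and Section 5 derives the rates. Section 6 contains the lower bounds and examples. Two longer arguments are in the appendices.

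We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Put $\bar y:=y/|y|$, $M_t:=M(B_t,K)$ and $S_t:=M_t\cdots M_1$. The vectors $\xi,\zeta$ are uniform on the unit sphere and independent of everything else. The notation $\tilde O$ hides powers of logarithms.

## 2. Problem formulation and coupling gains

### 2.1. Standing assumptions

**Assumption 2.1 (bounded noise).** The dimension is $d\ge2$ and $A$ is invertible. The density $\rho$ belongs to the class $\mathcal P$ of densities that are bounded by $R$ and vanish outside $[-\beta,\beta]^p$, where $\beta\ge1$.

The coordinates of $B$ may be dependent. Since $\det M(b,K)$ is a nonzero polynomial in $b$, the matrix $M_t$ is almost surely invertible and $\log\|M_t^{\pm1}\|$ is integrable.

A matrix is *proximal* if it has an algebraically simple eigenvalue whose modulus exceeds that of all its other eigenvalues.

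**Definition 2.2 (coupling gain).** A gain $K$ is *coupling* if:

- **(C1) Primitivity.** There is $q\ge1$ such that, for all nonzero $x,z$, the polynomial $z^\top M(b_q,K)\cdots M(b_1,K)x$ is not identically zero.
- **(C2) Proximality.** Some product $M(b_m,K)\cdots M(b_1,K)$, with arbitrary $b_j\in\mathbb R^p$, is proximal.

**Assumption 2.3 (admissible gains).** $\mathcal N$ is a compact set of coupling gains.

For fixed $q$, condition (C1) is open in $K$. It passes from $q$ to $q+1$ on setting $b_1=0$. Hence one $q$ serves all of $\mathcal N$. By compactness, the polynomial in (C1) then has a coefficient of modulus at least $c>0$, uniformly over $K\in\mathcal N$ and unit vectors $x,z$.

Unless stated otherwise, the constants $c,C$ depend only on $A,\mathcal N,\beta,R$.

**Assumption 2.4 (quadratic growth).** Let $\mathcal K^*$ be the set of minimizers of $J$ on $\mathcal N$. For some $\mu_0>0$,
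$$J(K)-J^*\ge\tfrac{\mu_0}2\operatorname{dist}(K,\mathcal K^*)^2\qquad(K\in\mathcal N).$$

This is the counterpart of the positive-Hessian hypothesis in [15, Assumption 2.3].

### 2.2. Which gains are coupling

Call $A$ *non-resonant* if no ratio of two distinct eigenvalues is a root of unity.

**Proposition 2.5 (coupling in the actuator model).** Let $d\ge2$, let $A$ be invertible, and let $K_{(i)}=f_ik_i^\top$. Then $K$ is coupling in each of the following cases.

(a) $A$ is non-resonant and, for some $i$, the pair $(A,f_i)$ is controllable and $(k_i^\top,A)$ is observable. Here $q$ depends only on $d$.

(b) $p=d$, the $f_i$ form the standard basis, and the matrix with rows $k_i^\top$ is invertible and has no zero entry. Here $q=2$.

*Proof.* In this model (C1) implies (C2). Indeed, choose $fk^\top\ne0$ among the $K_{(i)}$. By (C1) some product $S$ has $k^\top Sf\ne0$. As $t\to\infty$, the matrix $t^{-1}(A+tfk^\top)S$ tends to the proximal matrix $fk^\top S$, and proximality is an open condition.

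(a) By van der Waerden's theorem, choose $q$ so that every two-colouring of $\{1,\dots,q\}$ contains a monochromatic arithmetic progression of length $d$. The coefficient of $b_j^{(i)}$ in (C1) is
$$(z^\top A^{q-j}f_i)(k_i^\top A^{j-1}x).$$
If all these coefficients vanish, then one of the two factors vanishes along such a progression, say of step $m$. The map $\lambda\mapsto\lambda^m$ is injective on the spectrum of $A$ and has nonzero derivative there. Hence $A$ is a polynomial in $A^m$, so $(A^m,f_i)$ is controllable and $(k_i^\top,A^m)$ is observable. This forces $z=0$ or $x=0$.

(b) The coefficient of $b_2^{(i)}b_1^{(j)}$ is $z_i\,(k_i)_j\,k_j^\top x$, which is nonzero for some $i,j$. ∎

By (a), almost every choice of plant and gain in the actuator model is coupling.

## 3. Negative moments and the influence bound

Assumptions 2.1 and 2.3 are in force in Sections 3 and 4. We use two elementary inequalities. For $0<\alpha\le1$ and nonzero reals $u,v$,
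$$\bigl|\log|u|-\log|v|\bigr|\le\alpha^{-1}|u-v|^\alpha\bigl(|u|^{-\alpha}+|v|^{-\alpha}\bigr).\tag{3.1}$$
If $v$ is a top right singular vector of a matrix $S$, then
$$|Sx|\ge\|S\|\,|\langle v,x\rangle|.\tag{3.2}$$
In particular, $J(K)=\lim_t t^{-1}\mathbb E\log|S_t\xi|$.

### 3.1. Spreading of directions

**Lemma 3.1 (multi-affine polynomials).** Let $F(b_1,\dots,b_k)\not\equiv0$ be affine in each $b_j\in\mathbb R^p$, and let $[F]$ be the largest modulus of its coefficients. For $0<\alpha<1$,
$$\mathbb E|F(B_1,\dots,B_k)|^{-\alpha}\le\Bigl(\frac C{1-\alpha}\Bigr)^k[F]^{-\alpha},\qquad C=C(p,\beta,R).$$

*Proof.* First let $k=1$ and $[F]=1$. If all linear coefficients have modulus at most $1/(2p\beta)$, then $|F(B_1)|\ge1/2$. Otherwise $F(B_1)$ has a density bounded by $C$. The bound follows in both cases.

For general $k$, write $F=F_0+\sum_ib_k^{(i)}F_i$ and choose $i\ge0$ with $[F_i]=[F]$. Integrating over $B_k$ gives at most $C(1-\alpha)^{-1}|F_i|^{-\alpha}$. Now use induction. ∎

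**Lemma 3.2 (spreading).** Let $K\in\mathcal N$, let $0<\alpha<1$, and let $x,w$ be unit vectors.

(a) $\mathbb E|M_1x|^{-\alpha}\le C/(1-\alpha)$.

(b) $\mathbb E|\langle w,\overline{S_tx}\rangle|^{-\alpha}\le C(1-\alpha)^{-q}$ for $t\ge q$. With $\xi$ in place of $x$, this holds for all $t\ge0$.

(c) $\mathbb E(\|S_t\|/|S_tx|)^{1/2}\le C$ for $t\ge q$.

(d) $\mathbb E\|M_1\|^{-2\alpha}\le C/(1-\alpha)$.

Parts (a) and (b) also hold for products of the transposed matrices.

*Proof.* (a) Some coordinate of $M(b,K)x$ has a constant term of modulus at least $|Ax|/\sqrt d\ge c$. Apply Lemma 3.1.

(b) By (C1) and Lemma 3.1,
$$\mathbb E|w^\top S_qx|^{-\alpha}\le C(1-\alpha)^{-q}.\tag{3.3}$$
For $t\ge q$, condition on $\overline{S_{t-q}x}$ and apply (3.3) to the last $q$ factors, whose product has norm at most $C$.

For $t<q$, the polynomial $w^\top S_t\xi$ has constant term $w^\top A^t\xi$. Since $d\ge2$, this term has a bounded density near zero. Lemma 3.1 followed by integration over $\xi$ gives the bound $C(1-\alpha)^{-t-1}$.

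(c) Write $S_t=S'S_q$. By (3.2), $|S_tx|\ge c\|S_t\|\,|v^\top S_qx|$, where $v$ depends only on $S'$. Apply (3.3).

(d) Consider the linear map $\mathcal M(u,b):=uA+\sum_ib^{(i)}K_{(i)}$ on $\mathbb R^{p+1}$. It has rank at least two. Otherwise every $M(b,K)$ would be a multiple of $A$, and (C1) would fail for $z\perp A^qx$.

By compactness, the second singular value of $\mathcal M$ is at least $c$. So the set $\{\|\mathcal M\|\le2\delta\}$ meets any fixed ball in volume at most $C\delta^2$. It contains the points $(u,ub)$ with $1\le u\le2$, $b\in[-\beta,\beta]^p$ and $\|M(b,K)\|\le\delta$. The Jacobian of $(u,b)\mapsto(u,ub)$ is at least one. Therefore
$$\Pr(\|M_1\|\le\delta)\le C\delta^2,$$
and integration gives (d).

Finally, (C1) is invariant under transposition. ∎

Part (d) is false for a scalar plant whose pole lies inside the support.

### 3.2. The influence of one sample

For $1\le j\le t$, define
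$$\phi_K^{t,j}(b):=\mathbb E\bigl[\log|S_t\xi|\ \big|\ B_j=b\bigr].$$

**Theorem 3.3 (almost Lipschitz influence).** For $K,K'\in\mathcal N$ and $1/2\le\alpha<1$,
$$\|\phi_K^{t,j}(B)-\phi_{K'}^{t,j}(B)\|_2\le C\,\frac{t+(1-\alpha)^{-1/2}}{(1-\alpha)^{2q}}\,|K-K'|^\alpha.\tag{3.4}$$
Consequently,
$$|J(K)-J(K')|\le C(1-\alpha)^{-2q}|K-K'|^\alpha.\tag{3.5}$$

*Proof.* The difference $\mathbb E_\zeta\log|\zeta^\top y|-\log|y|$ does not depend on $y$. We may therefore replace $\log|S_t\xi|$ by $\log|\zeta^\top S_t\xi|$.

Write $M_i':=M(B_i,K')$, and change the gain one factor at a time. The $i$th term of the telescoping sum is
$$\log|Z^\top M_iX|-\log|Z^\top M_i'X|,$$
where $X$ is the direction of $M_{i-1}\cdots M_1\xi$ and $Z$ is the direction of $(M_t'\cdots M_{i+1}')^\top\zeta$. The variables $X,B_i,Z$ are independent. By (3.1), the modulus of this term is at most
$$C|K-K'|^\alpha\bigl(|Z^\top M_iX|^{-\alpha}+|Z^\top M_i'X|^{-\alpha}\bigr).$$

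We bound $\mathbb E[|Z^\top M_iX|^{-\alpha}\mid B_j=b]$ for almost every $b$. The primed expression is handled in the same way.

- *Case $j<i$.* The conditioning does not affect $(B_i,Z)$. By Lemma 3.2(b), integration over $Z$ gives at most $C(1-\alpha)^{-q}|M_iX|^{-\alpha}$. By Lemma 3.2(a), integration over $B_i$ then gives at most $C(1-\alpha)^{-q-1}$.
- *Case $j>i$.* Integrate first over $X$ and then over $B_i$. The same bound results.
- *Case $j=i$.* Integrate over $Z$, apply (3.2) to $M(b,K)$, and integrate over $X$. This gives at most $C(1-\alpha)^{-2q}\|M(b,K)\|^{-\alpha}$.

Summing over $i$,
$$|\phi_K^{t,j}(b)-\phi_{K'}^{t,j}(b)|\le\frac{C|K-K'|^\alpha}{(1-\alpha)^{2q}}\bigl(t+\|M(b,K)\|^{-\alpha}+\|M(b,K')\|^{-\alpha}\bigr).$$
Lemma 3.2(d) now gives (3.4). For (3.5), take expectations, divide by $t$, and let $t\to\infty$. ∎

### 3.3. Finite-horizon bias

**Lemma 3.4 (uniform forgetting).** There is $\gamma<1$ such that, for all $K\in\mathcal N$, $\rho\in\mathcal P$ and $t\ge1$,
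$$\Bigl|\mathbb E\log\frac{|S_t\xi|}{|S_{t-1}\xi|}-J(K)\Bigr|\le C\gamma^t.$$

The proof is in Appendix A. It is the only place where (C2) is used.

## 4. Finite-sample analysis

Theorem 3.3 bounds the effect of one sample after all the others have been averaged out. To exploit it, we reuse each sample in many different products.

Let $n\ge8$, and set
$$r:=\log n,\qquad T:=\lceil r^2\rceil,\qquad\Lambda_n:=r^{2q+5}.$$
We apply Section 3 with $\alpha=1-1/r$, for which $\delta^\alpha\le e(\delta+1/n)$ for all $\delta\ge0$.

**Definition 4.1 (replay estimator).** A *rollout* draws $T$ of the $n$ observed samples, without replacement and in uniformly random order, together with a fresh $\xi$. It forms the corresponding products at gain $K$ and returns $\log(|S_T\xi|/|S_{T-1}\xi|)$. The estimate $\hat J_n(K)$ is the mean of $n^2$ rollouts, independent given the data.

Rollouts are simulated and need no further observations.

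**Theorem 4.2 (error increments).** Let $\mathcal E(K):=\hat J_n(K)-J(K)$. For $K,K'\in\mathcal N$,
$$\|\mathcal E(K)\|_r\le\frac{C\Lambda_n}{\sqrt n},\qquad\|\mathcal E(K)-\mathcal E(K')\|_r\le C\Lambda_n\Bigl(\frac{|K-K'|}{\sqrt n}+\frac1n\Bigr).$$

*Proof.* We use two standard inequalities, valid for $r\ge2$. For martingale differences, Burkholder's inequality [5] and Minkowski's inequality give
$$\Bigl\|\sum_iD_i\Bigr\|_r\le r\Bigl(\sum_i\|D_i\|_r^2\Bigr)^{1/2}.\tag{4.1}$$
For $n$ centered i.i.d. variables, Rosenthal's inequality [13] gives
$$\Bigl\|\sum_iY_i\Bigr\|_r\le Cr\bigl(\sqrt n\,\|Y_1\|_2+n^{1/r}\|Y_1\|_r\bigr).\tag{4.2}$$

*Step 1: Simulation error and bias.* Unconditionally, a rollout has the law of $\log|M_T\overline{S_{T-1}\xi}|$. This variable is bounded above and, by Lemma 3.2(a), has an exponential lower tail. Its $L^r$ norm is therefore at most $Cr$.

Let $H_K(B_1,\dots,B_T)$ be its average over $\xi$. Let $U_K$ be the average of $H_K$ over all ordered $T$-tuples of distinct samples. Then $U_K$ is the conditional mean of $\hat J_n(K)$ given the data, and (4.1) yields
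$$\|\hat J_n(K)-U_K\|_r\le Cr^2/n.$$
By Lemma 3.4, $|\mathbb EU_K-J(K)|\le C\gamma^T\le C/n$.

*Step 2: The linear part.* Write
$$U_K-\mathbb EU_K=\frac1n\sum_{i=1}^n\varphi_K(B_i)+Q_K,\qquad\varphi_K(b):=\sum_{j=1}^T\bigl(\mathbb E[H_K\mid B_j=b]-\mathbb EH_K\bigr).$$
A given sample occupies each position with probability $1/n$. Hence $\varphi_K(B_i)/n=\mathbb E[U_K\mid B_i]-\mathbb EU_K$.

Up to centering, the $j$th summand of $\varphi_K$ is $\phi_K^{T,j}-\phi_K^{T-1,j}$, with the second term absent for $j=T$. Theorem 3.3 therefore gives
$$\|\varphi_K-\varphi_{K'}\|_2\le Cr^{2q+4}\bigl(|K-K'|+1/n\bigr).$$
We also have $\|\varphi_K\|_2\le CT$ and $\|\varphi_K\|_r\le CTr$. Since $n^{1/r}=e$, inequality (4.2) shows that the linear part satisfies both bounds of the theorem.

*Step 3: The remainder.* For a function $U$ of the data, let $\Delta_iU$ be $U$ minus its average over $B_i$. The $j$th martingale difference of $U_K$ is
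$$G_j=\mathbb E[\Delta_jU_K\mid B_1,\dots,B_j].$$
Thus $Q_K=\sum_j(G_j-\mathbb E[G_j\mid B_j])$, which is again a sum of martingale differences. Revealing $B_j$ first and then $B_1,B_2,\dots$ gives a second martingale expansion,
$$G_j-\mathbb E[G_j\mid B_j]=\sum_{i<j}\mathbb E[\Delta_i\Delta_jU_K\mid B_1,\dots,B_i,B_j].$$

Only tuples containing both $i$ and $j$ contribute to $\Delta_i\Delta_jU_K$, and their proportion is at most $T^2/n^2$. Hence $\|\Delta_i\Delta_jU_K\|_r\le CrT^2/n^2$. Two applications of (4.1) give
$$\|Q_K\|_r\le Cr^3T^2/n\le C\Lambda_n/n.$$
Adding the three contributions proves the theorem. ∎

## 5. Sample complexity

### 5.1. Empirical minimization

**Algorithm 1.** Choose a $1/n$-net $\mathcal N_n\subset\mathcal N$ with at most $Cn^{pd^2}$ points. Return a minimizer $\hat K$ of $\hat J_n$ on $\mathcal N_n$.

**Theorem 5.1 (sample complexity, bounded density).** Under Assumptions 2.1 and 2.3, Algorithm 1 satisfies $\mathbb E[J(\hat K)-J^*]\le C\Lambda_n/\sqrt n$. If Assumption 2.4 also holds, then
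$$\mathbb E[J(\hat K)-J^*]\le C\bigl(1+\mu_0^{-1}\bigr)\frac{(\log n)^{4q+10}}n.$$
In that case $\tilde O(1/\eta)$ samples suffice.

*Proof.* Define
$$\Xi:=\max_{K,K'\in\mathcal N_n}\frac{|\mathcal E(K)-\mathcal E(K')|}{|K-K'|/\sqrt n+1/n}.$$
Since $|\mathcal N_n|^{2/r}\le C$, Theorem 4.2 implies
$$\|\Xi\|_r\le C\Lambda_n,\qquad\Bigl\|\max_{\mathcal N_n}|\mathcal E|\Bigr\|_r\le C\Lambda_n/\sqrt n.\tag{5.1}$$

Let $K^*$ be a minimizer of $J$ nearest to $\hat K$, and let $K^\circ\in\mathcal N_n$ be within $1/n$ of $K^*$. Put $\Delta:=J(\hat K)-J^*$. From $\hat J_n(\hat K)\le\hat J_n(K^\circ)$ and (3.5),
$$\Delta\le\Xi\Bigl(\frac{|\hat K-K^*|}{\sqrt n}+\frac2n\Bigr)+\frac{C\Lambda_n}n.$$
This gives the first claim.

Under Assumption 2.4 we have $|\hat K-K^*|\le\sqrt{2\Delta/\mu_0}$, and so
$$\frac{\Xi\,|\hat K-K^*|}{\sqrt n}\le\frac\Delta2+\frac{\Xi^2}{\mu_0n}.$$
Rearrange and take expectations. ∎

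**Remark 5.2 (growth after a generic tilt).** For every $\rho\in\mathcal P$ and almost every $v$, the cost $J+\langle v,\cdot\rangle$ has quadratic growth on $\mathcal N$. The argument is standard. The function $V(v):=\min_{\mathcal N}(J+\langle v,\cdot\rangle)$ is concave and Lipschitz. By Alexandrov's theorem, for almost every $v$ there is $C_v$ such that, for all $u$ and all $K\in\mathcal N$,
$$J(K)+\langle v+u,K\rangle\ge V(v+u)\ge V(v)+\langle u,\nabla V(v)\rangle-C_v|u|^2.$$
Optimizing over $u$ gives the growth bound. Adding a known linear term to $J$ and $\hat J_n$ does not change $\mathcal E$, so the fast rate applies to the tilted cost.

### 5.2. Policy gradient in a smooth basin

**Assumption 5.3 (smooth basin).** $\mathcal N$ is a closed ball in a linear space $\mathcal L$ of gains. On a larger concentric closed ball, every gain is coupling and $J$ is $C^2$ with $\mu_0I\preceq\nabla^2J\preceq L_0I$, where $\mu_0>0$. The minimizer $K^*$ is interior to $\mathcal N$.

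**Algorithm 2.** Start anywhere in $\mathcal N$ and repeat the following step $\lceil(L_0/\mu_0)\log n\rceil$ times. Observe $n$ fresh samples, and set
$$\hat g:=\sqrt n\sum_u\bigl[\hat J_n(K+u/\sqrt n)-\hat J_n(K)\bigr]u,\qquad K\leftarrow\Pi_{\mathcal N}[K-\hat g/L_0].$$
Here $u$ runs over an orthonormal basis of $\mathcal L$, all estimates in one step use the same samples, and $\Pi_{\mathcal N}$ is the projection onto $\mathcal N$.

**Theorem 5.4 (sample complexity of policy gradient).** Under Assumptions 2.1 and 5.3, Algorithm 2 reaches $\mathbb E[J(\hat K)-J^*]\le\eta$ with $\tilde O(1/\eta)$ samples and $\tilde O(1/\eta^2)$ simulated transitions.

*Proof.* Constants may now depend on the data of Assumption 5.3. For large $n$, all gains used lie in the larger ball. Each exact difference quotient is within $L_0/(2\sqrt n)$ of the corresponding derivative. Theorem 4.2 therefore gives
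$$\|\hat g-\nabla J(K)\|_2\le C\Lambda_n/\sqrt n,$$
conditionally on the current gain.

The map $K\mapsto K-\nabla J(K)/L_0$ fixes $K^*$ and is $(1-\mu_0/L_0)$-Lipschitz. The iterates thus satisfy
$$\|K^{(k+1)}-K^*\|_2\le(1-\mu_0/L_0)\|K^{(k)}-K^*\|_2+C\Lambda_n/\sqrt n.$$
Unrolling gives $\|\hat K-K^*\|_2\le C\Lambda_n/\sqrt n$. Since $J(\hat K)-J^*\le L_0|\hat K-K^*|^2/2$, a batch size $n=\tilde O(1/\eta)$ suffices. ∎

### 5.3. Single-input plants with two unstable modes

An optimal feedback may ignore some stable modes, and is then not coupling. With a single input, the learner can find out which modes to ignore.

**Theorem 5.5 (unrestricted single-input feedback).** Let $M(b,k)=A+bfk^\top$ with $k\in\mathbb R^d$. Suppose that $(A,f)$ is controllable, and that $A$ is invertible, non-resonant, and has at least two eigenvalues of modulus at least one, counted with multiplicity. There is a learner, depending only on $(A,f)$, with the following property.

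Let $\rho$ be bounded with compact support. Suppose that, for some $k^*$ with $J(k^*)<0$ and some $\mu>0$,
$$J(k)-J(k^*)\ge\mu\min\{|k-k^*|^2,1\}\qquad(k\in\mathbb R^d).$$
Then $\mathbb E[J(\hat k)-J(k^*)]=\tilde O(1/n)$, with constants depending on the plant and on $\rho$.

*Proof.* *Step 1: Strata.* Controllability makes $A$ cyclic, so $A$ has finitely many invariant subspaces. For each invariant subspace $W$ of codimension at least two, let $\Sigma_W$ be the set of gains whose unobservable subspace is $W$. It is relatively open in $W^\perp$.

The top exponent of a block triangular product is the larger of the exponents of its diagonal blocks [7]. On $\Sigma_W$ we therefore have
$$J=\max(J_W,c_W).$$
Here $J_W$ is the cost of the quotient system on $\mathbb R^d/W$, and $c_W$ is the logarithm of the spectral radius of $A|_W$, with $c_{\{0\}}=-\infty$. By Proposition 2.5(a), gains in $\Sigma_W$ are coupling for the quotient, with $q$ depending only on $d$.

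Since $J(k^*)<0$, the unobservable subspace $W^*$ of $k^*$ carries only stable eigenvalues. Its codimension is thus at least two.

*Step 2: The learner.* Exhaust each $\Sigma_W$ by increasing compact sets $\mathcal N_{W,m}\subset\{|k|\le m\}$, and take $\beta=R=m$. Let $m=m(n)\to\infty$ so slowly that $m$, and the constants in (3.5), (5.1) and Theorem 5.1, are eventually at most $\log n$.

Run Algorithm 1 on each quotient over $\mathcal N_{W,m}$. Let $\hat k_W$ be its output, and let $v_W$ be the larger of $c_W$ and the estimated quotient cost of $\hat k_W$. Call $W$ *eligible* if
$$v_W\le\min_{W'}v_{W'}+n^{-1/4}.$$
Return $\hat k_W$ for an eligible $W$ of largest dimension.

*Step 3: The correct stratum.* For large $n$ we have $\rho\in\mathcal P$ and $k^*\in\mathcal N_{W^*,m}$. Every $k\ne k^*$ in $\Sigma_{W^*}$ satisfies $J(k)>J(k^*)\ge c_{W^*}$, so
$$J(k)-J(k^*)\le J_{W^*}(k)-J_{W^*}(k^*).$$
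Thus $J_{W^*}$ satisfies Assumption 2.4 with $\mu_0=\mu/(2m^2)$. Theorem 5.1 gives $\mathbb E[J(\hat k_{W^*})-J(k^*)]=\tilde O(1/n)$.

*Step 4: Selection.* Take $n$ large. By (5.1) and Markov's inequality, with probability at least $1-1/n$ all estimates on all nets have error at most $n^{-1/4}/3$. On this event,
$$v_W\ge J(\hat k_W)-\tfrac13n^{-1/4}\ \text{ for all }W,\qquad v_{W^*}\le J(k^*)+\tfrac13n^{-1/4}+\tilde O(1/n).$$
So $W^*$ is eligible, and every eligible $W$ has $J(\hat k_W)\le J(k^*)+2n^{-1/4}$.

There are finitely many subspaces, so the growth condition forces $k^*\in W^\perp$ for every eligible $W$. This means $W\subset W^*$, and hence $W^*$ is selected. Off the event, the loss is $O(\log m)$. ∎

## 6. Lower bounds and examples

Our lower bounds cover every randomized function of $B_1,\dots,B_n$. In particular they cover learners that choose their inputs adaptively during $n$ transitions.

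We use Le Cam's two-point argument. Suppose that $\rho_0,\rho_1$ satisfy Assumption 2.4 with unique minimizers $K_0,K_1$, and that
$$n\int(\sqrt{\rho_0}-\sqrt{\rho_1})^2\le\tfrac14.$$
The two sample laws are then within $1/2$ in total variation. The two excess costs of any gain sum to at least $\mu_0|K_0-K_1|^2/4$. Therefore
$$\max_{i=0,1}\mathbb E_{\rho_i}\bigl[J_{\rho_i}(\hat K)-J_{\rho_i}^*\bigr]\ge\frac{\mu_0}{16}|K_0-K_1|^2.\tag{6.1}$$

### 6.1. The exponent one is optimal

**Theorem 6.1 (local lower bound).** Suppose that Assumptions 2.1 and 5.3 hold and that $\sqrt\rho$ is Lipschitz on $\mathbb R^p$. Let $\rho_\tau$ be the density of $(1+\tau)B$. There are $c,c'>0$, depending on the instance, such that for large $n$ every learner has expected excess cost at least $c/n$ under $\rho$ or under $\rho_{c'/\sqrt n}$.

*Proof.* We have $J_{\rho_\tau}(K)=J_\rho((1+\tau)K)$. For small $\tau>0$, this function is $\mu_0$-strongly convex on $\mathcal N$, with minimizer $K^*/(1+\tau)$. Moreover $K^*\ne0$, because the zero gain violates (C1). The Lipschitz hypothesis and the compact support give $\int(\sqrt{\rho_\tau}-\sqrt\rho)^2=O(\tau^2)$. Apply (6.1). ∎

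### 6.2. An example with full state feedback

Take $M=A+BK$, where $K$ is an arbitrary $d\times d$ matrix and $B$ lies in one of two linear spaces.

- **(I)** $d=p=2$, and $B$ is multiplication by a complex number, so the actuator has random gain and phase. Here $A$ is any invertible matrix that is not a multiple of an orthogonal matrix. A transition with nonzero input reveals $B$.
- **(II)** $d\ge2$ and $p=d^2$. Here $B$ is an arbitrary matrix, observed directly, and $A$ is any invertible matrix.

Let $B=I+\sigma G$. The density of $G$ is the square of a smooth, compactly supported radial function that does not vanish at zero.

**Proposition 6.2 (a non-degenerate singular optimum).** In both cases, for all small $\sigma>0$, Assumption 5.3 holds on a ball of stabilizing gains in $\mathbb R^{d\times d}$. Moreover, $\det M(b,K^*)=0$ at some point where $\rho(b)>0$. Theorems 5.1, 5.4 and 6.1 therefore apply on this ball.

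*Proof.* Write $K=-A+\sigma Y$. Then $M=\sigma(Y+GK)$, so $J(K)=\log\sigma+\tilde J(Y,\sigma)$, where $\tilde J$ is the exponent of $Y+GK$. This is defined for $\sigma=0$ as well.

*Smoothness.* For a unit vector $x$, the vector $(Y+GK)x$ has the law of $Yx+|Kx|g$. Here $g$ has a smooth, compactly supported radial density $\pi(|y|)$ with $\pi(0)>0$. Hence the transition operator $P$ of the direction, acting on continuous functions on the sphere, is smooth in $(Y,\sigma)$ near $(0,0)$ in operator norm. So is the function $\ell(x):=\mathbb E\log|(Y+GK)x|$, in the supremum norm.

At $Y=0$, the operator $P$ equals the average $P_0$ over the uniform law $\nu_0$. Nearby, the chain is therefore uniformly ergodic, with stationary law $\nu=\nu_0(I-P+P_0)^{-1}$. It follows that $\tilde J=\nu(\ell)$ is smooth.

*Curvature.* Set $\sigma=0$ and compute the exponent in the norm $|A\,\cdot|$. This gives
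$$\tilde J(Y,0)=\int\Psi\bigl(Yx/|Ax|\bigr)\,\nu(dx),\qquad\Psi(y):=\mathbb E\log|A(y+g)|.$$
The function $\Psi$ is smooth and even. Use an orthonormal eigenbasis of $A^\top A$, with eigenvalues $s_i>0$. One integration by parts gives
$$v^\top\nabla^2\Psi(0)v=\Bigl(-\int_0^\infty\pi'(u)u^{d-2}\,du\Bigr)\sum_is_iv_i^2\int_{|\omega|=1}\frac{\omega_i^2}{|A\omega|^2}\,d\omega.$$
The first factor is $\pi(0)$ for $d=2$ and $(d-2)\int_0^\infty\pi(u)u^{d-3}du$ for $d\ge3$. So the Hessian is positive definite, and
$$\tilde J(Y,0)\ge\tilde J(0,0)+c|Y|^2$$
near zero. By smoothness, for small $\sigma$ the function $\tilde J(\cdot,\sigma)$ is strongly convex on a fixed ball, with minimizer $Y_\sigma=O(\sigma)$. On that ball, $J\le\log\sigma+O(1)<0$.

*Coupling.* Since $K$ is invertible, (C1) holds with $q=1$. In case (II), every matrix has the form $M(b,K)$, so (C2) holds. In case (I), the singular values of $K$ are distinct. A suitable rotation $b$ makes $bK$ symmetric and hence proximal. Then $A+tbK$ is proximal for large $t$.

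*Singularity.* For a unit vector $x$, the equation $GK^*x=-Y_\sigma x$ has a solution $G=O(\sigma)$. At this point $M$ is singular and the density is positive. ∎

### 6.3. Weak coupling changes the exponent

Take the plant of [15] and replace its scalar coefficient by a matrix:
$$X_t=A\bigl(X_{t-1}+B_tU_te_1\bigr),\qquad U_t=\kappa\,e_1^\top X_{t-1}.\tag{6.2}$$
The noise and the gain $\kappa$ remain scalar, and transitions reveal the noise.

Call $A$ *$\epsilon$-admissible* if $A_{11}=1$ and $\|A-e_1e_1^\top\|\le\epsilon$. For $d\ge2$ we also require that $A$ be invertible and non-resonant, and that $(A,e_1)$ and $(A^\top,e_1)$ be controllable. These extra conditions exclude only a null set. The case $d=1$, $\epsilon=0$ is the scalar problem.

**Theorem 6.3 (crossover).** Fix $d\ge1$. There are an interval $\mathcal N$, a class $\mathcal F$ of densities, and constants $\epsilon_0,c,n_0>0$ such that the following statements hold for every $\epsilon$-admissible $A$ with $\epsilon\le\epsilon_0$. The class $\mathcal F$ consists of all densities supported on $[1,3]$ in a fixed $C^2(\mathbb R)$ ball.

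(a) For each $\rho\in\mathcal F$, the cost is negative, $C^2$ and strongly convex near $\mathcal N$, with uniform constants. Its minimizer $\kappa^*$ is interior, and $\rho(-1/\kappa^*)>0$.

(b) For $n\ge n_0$, every learner satisfies
$$\sup_{\rho\in\mathcal F}\mathbb E[J(\hat\kappa)-J^*]\ge c\min\Bigl\{n^{-4/5},\ \frac1{n\sqrt\epsilon}\Bigr\}.$$

(c) If $d\ge2$, Algorithm 1 makes this supremum $\tilde O(1/n)$, with a constant depending on $A$.

Thus the scalar plant needs $\Omega(\eta^{-5/4})$ samples on $\mathcal F$. Each of these coupled perturbations needs only order $1/\eta$ on the same class, up to logarithms. Part (b) uses a localized two-point perturbation of the kind suggested in [15, (L2)].

*Proof.* Except in part (c), constants are independent of $A$ and $\epsilon$.

*Step 1: The scalar cost.* Choose a smooth density $\rho_0$ supported on $[1,3]$ such that $\chi(b):=b\rho_0(b)$ is even about $2$ and strictly decreasing on $[2,3]$. Let $J^{\rm sc}(\kappa):=\mathbb E\log|1+\kappa B|$ and $\theta:=-1/\kappa$. Under $\rho_0$,
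$$\partial_\kappa J^{\rm sc}=\frac1\kappa\int_0^\infty\frac{\chi(\theta+u)-\chi(\theta-u)}u\,du.$$
At $\kappa=-1/2$ this derivative vanishes, $J^{\rm sc}\le-\log2$, and
$$\partial_\kappa^2J^{\rm sc}=-16\int_0^1\frac{\chi'(2+u)}u\,du>0.$$
Let $\mathcal N$ be a small interval centered at $-1/2$. For $d\ge2$, every nonzero $\kappa$ is coupling by Proposition 2.5(a).

*Step 2: Comparison.* Let $f$ be the density of $w=1+\kappa B$, which is supported in $[-1,1]$. Appendix B constructs functions $D_t$, independent of $\kappa$ and $\rho$, such that
$$J-J^{\rm sc}=\sum_{t\ge1}\int D_t(w_0,\dots,w_t)\prod_{i=0}^tf(w_i)\,dw,\qquad\int_{[-1,1]^{t+1}}|D_t|\le(C\epsilon^{1/4})^{t+1}.\tag{6.3}$$
On a $C^2$ ball of densities, $f$ and its first two $\kappa$-derivatives are uniformly bounded. Termwise differentiation therefore gives $\|J-J^{\rm sc}\|_{C^2}\le C\sqrt\epsilon$ near $\mathcal N$.

Also, $J^{\rm sc}=\int\log|w|\,f(w)\,dw$ depends continuously on $\rho$ in the $C^2$ norms. Taking the ball around $\rho_0$ and $\epsilon_0$ small proves (a). Theorem 5.1 then gives (c).

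*Step 3: Two densities.* Let $g\not\equiv0$ be smooth, odd, supported in $[-1,1]$, and nonnegative on $[0,1]$. For $h\le1/2$, put
$$\rho_\tau(b):=\rho_0(b)+\tau g\bigl((b-2)/h\bigr).$$
This density belongs to $\mathcal F$ for $0\le\tau\le c_0h^2$, and
$$\int(\sqrt{\rho_\tau}-\sqrt{\rho_0})^2\le C\tau^2h.$$
Since $\int g=0$,
$$\partial_\tau\partial_\kappa J^{\rm sc}=\frac\theta\kappa\,\mathrm{PV}\!\int\frac{g(u)}{u-(\theta-2)/h}\,du.$$
The principal value is continuous in the position of the pole, and positive when the pole is at zero. So $|\partial_\tau\partial_\kappa J^{\rm sc}|\ge c_1$ whenever $|\kappa+1/2|\le c_1h$.

Next, $\partial_\tau f=O(1)$ and $\partial_\tau\partial_\kappa f=O(1/h)$. Hence (6.3) gives
$$|\partial_\tau\partial_\kappa(J-J^{\rm sc})|\le C\sqrt\epsilon/h.$$
Let $\kappa_\tau$ minimize $J_{\rho_\tau}$. Step 2 gives $|\kappa_0+1/2|\le C\sqrt\epsilon$. If $h\ge C_1\sqrt\epsilon$ with $C_1$ large, it follows that $|J'_{\rho_\tau}(\kappa_0)|\ge c_1\tau/2$. Since $J''$ is bounded, $|\kappa_\tau-\kappa_0|\ge c\tau$.

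Finally, choose
$$h=C_1\max\{\sqrt\epsilon,n^{-1/5}\},\qquad\tau=c_2(nh)^{-1/2},$$
with $c_2$ small. For small $\epsilon_0$ and large $n_0$, all the constraints above hold. Inequality (6.1) gives the lower bound $c/(nh)$, which is (b). ∎

## 7. Conclusion

### 7.1. Summary

For coupling gains and a cost with quadratic growth, the sample exponent of log-growth control is one in every dimension $d\ge2$. A bounded unknown density is enough. Up to logarithms, this is the rate that [15] obtains for a scalar plant when the density is known.

### 7.2. Limitations

*(L1) Coupling.* Coupling is generic in the actuator model, but an optimal gain need not be coupling. Theorem 5.5 handles this only for a class of single-input plants, and not uniformly in $\rho$.

*(L2) Growth.* Non-degeneracy is a hypothesis, as in [15]. We verify it on basins for the two families of Section 6. We have not verified it for a specific plant covered by Theorem 5.5.

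*(L3) Observations.* The upper bounds require that each $B_t$ be observed or recoverable from a transition.

*(L4) Constants.* The constants come from compactness, and the logarithmic powers are not optimized. We do not claim that the factor $\epsilon^{-1/2}$ in Theorem 6.3 is sharp.

### 7.3. Future directions

It is open whether the logarithms can be removed for bounded densities, and whether (C1) alone suffices. Another question is the rate when a transition reveals only the product $B_tU_t$ of a matrix-valued noise with the input.

## Appendix A. Proof of Lemma 3.4

We use the following theorem of Guivarc'h–Raugi [11] and Gol'dsheid–Margulis [8]; see also [4].

**Fact A.1.** Let $M_t$ be i.i.d. in $GL_d(\mathbb R)$, with $\log\|M_t^{\pm1}\|$ integrable. Let $\Gamma$ be the semigroup generated by the support of their law. Suppose that $\Gamma$ preserves no finite union of proper nonzero subspaces, and that its Zariski closure contains a proximal matrix. Then the top Lyapunov exponent is strictly larger than the second.

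*Step 1: A gap for each $(K,\rho)$.* By (C1), for $x\ne0$ the vector $S_qx$ almost surely avoids any given proper subspace. Hence no finite union of such subspaces is invariant.

A polynomial that vanishes on $\Gamma$ vanishes at $M(b,K)$ for a set of $b$ of positive measure, and therefore for all $b$. So the Zariski closure, which is a group, contains every invertible $M(b,K)$. A small perturbation makes all factors in (C2) invertible and preserves proximality.

Fact A.1 thus applies. The ratio $\omega_t\le1$ of the second singular value of $S_t$ to the first tends to zero almost surely, and so $\mathbb E\omega_t^{1/2}\to0$.

*Step 2: Uniform contraction.* Put $\mathsf d(x,y):=|\bar x\wedge\bar y|\le1$. For unit vectors $x,y$,
$$\mathsf d(S_tx,S_ty)\le\omega_t\,\frac{\|S_t\|}{|S_tx|}\,\frac{\|S_t\|}{|S_ty|}\,\mathsf d(x,y).$$
For $t\ge q$, Hölder's inequality and Lemma 3.2(c) give
$$\mathbb E\,\mathsf d(S_tx,S_ty)^{1/6}\le C\bigl(\mathbb E\omega_t^{1/2}\bigr)^{1/3}\mathsf d(x,y)^{1/6}.$$

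The class $\mathcal P$ is weakly compact. For fixed $t$, the expectation $\mathbb E\omega_t^{1/2}$ is continuous in $(K,\rho)$, because $\omega_t$ is bounded and is jointly continuous in the gain and the noise wherever $S_t\ne0$.

A finite cover of $\mathcal N\times\mathcal P$ now yields $t_0$ such that, for each $(K,\rho)$, the prefactor above is below $1/2$ at some $t\in[q,t_0]$. Iterating, and using $\mathsf d\le1$ for the leftover initial steps, we obtain
$$\mathbb E\,\mathsf d(S_tx,S_ty)^{1/6}\le2\gamma^t\quad\text{for all }t,\qquad\gamma:=2^{-1/t_0}.$$

*Step 3: The bias.* For unit $x$, let $\ell(x):=\mathbb E\log|M_1x|$. This function is even. By (3.1) and Lemma 3.2(a),
$$|\ell(x)-\ell(y)|\le C\,\mathsf d(x,y)^{1/6}.$$
Hence the function $x\mapsto\mathbb E\ell(\overline{S_{t-1}x})$ takes its values in a closed interval of length at most $C\gamma^t$. By the Markov property, this interval contains
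$$\mathbb E\log\frac{|S_m\xi|}{|S_{m-1}\xi|}=\mathbb E\ell(\overline{S_{m-1}\xi})\qquad\text{for every }m\ge t.$$
It therefore contains the Cesàro limit of these numbers, which is $J(K)$. ∎

## Appendix B. Derivation of the expansion (6.3)

The expansion is in the spirit of the avalanche principle [9]. For $d=1$, take $D_t=0$.

For $d\ge2$, the closed loop of (6.2) is $M_i=A\operatorname{diag}(w_i,1,\dots,1)$ with $|w_i|\le1$. Put $y_{i,j}:=e_1^\top M_j\cdots M_ie_1$, with the empty product equal to the identity, and define
$$D_t:=\log|y_{0,t}\,y_{1,t-1}|-\log|y_{0,t-1}\,y_{1,t}|.$$
The two products differ by
$$y_{0,t}y_{1,t-1}-y_{0,t-1}y_{1,t}=\bigl\langle M_t^\top e_1\wedge e_1,\ \wedge^2(M_{t-1}\cdots M_1)\,(M_0e_1\wedge e_1)\bigr\rangle.$$
Each of $|M_t^\top e_1\wedge e_1|$, $|M_0e_1\wedge e_1|$ and $\|\wedge^2M_i\|$ is at most $C\epsilon$. The difference is thus at most $(C\epsilon)^{t+1}$ in modulus.

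The polynomial $y_{i,j}$ is multi-affine, and the coefficient of $w_i\cdots w_j$ is $1$. Lemma 3.1, applied to the uniform density, gives
$$\int_{[-1,1]^{t+1}}|y_{i,j}|^{-1/2}\le C^{t+1}.$$
Inequality (3.1) with $\alpha=1/4$ and the Cauchy–Schwarz inequality now give the bound in (6.3).

Finally, let $c_t:=\mathbb E\log|y_{1,t}|$. Then $c_0=0$, $c_1=J^{\rm sc}$, and
$$c_{t+1}-2c_t+c_{t-1}=\mathbb ED_t.$$
For fixed $A$, Lemma 3.2(b,c) and Jensen's inequality give $c_t=\mathbb E\log\|S_t\|+O(1)$, so $c_t/t\to J$. For small $\epsilon$ the series $\sum_t\mathbb ED_t$ converges. Hence
$$J=\lim_t(c_{t+1}-c_t)=J^{\rm sc}+\sum_{t\ge1}\mathbb ED_t,$$
which is the identity in (6.3). ∎
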